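\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Learned reconstruction methods: \\ sample error estimates by a change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reconstruction operator trained on finitely many examples performs worse, on average, than the best operator in its class. Ratti bounded this gap by a truncated entropy integral, for compact parameter sets and H\"older stable losses with sub-Gaussian or sub-exponential increments. His proof relies on dyadic chaining.

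This note gives a short, self-contained proof in which no chain is constructed: the elementary covering bound is averaged over its radius, and one change of variable produces the entropy integral. The constants are explicit, and local stability suffices. Under global stability, the same argument gives sub-exponential losses the rates of sub-Gaussian ones. An example shows that the truncation term must involve the stability constant of the loss, which the original statement leaves implicit.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data-driven methods for inverse problems select a reconstruction operator from a parametric family by minimizing an empirical risk. The price paid for using a finite training set is the \textit{sample error} \cite{cucker}. Two features of inverse problems complicate its study: the parameters often range in an infinite-dimensional space, and the noise makes the loss unbounded. Ratti \cite{ratti} gave general estimates which accommodate both. The first, \cite[Proposition 6.2]{ratti}, uses a single covering of the parameter set. The main one, \cite[Proposition 6.3]{ratti}, obtains faster rates through an integral of the metric entropy. For estimates of this kind on specific regularizers, see \cite{tikhonov,sparsity}.

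This note has two aims. The first is to derive the entropy integral directly from the covering argument. That argument bounds the sample error by $g(c)$ plus a multiple of $c$, where $c$ is a scale and $g(c)$ is an expected maximum over finitely many parameters. Rather than choosing $c$, we average over it and use
\begin{equation}
\label{eq:frullani}
\int_a^{ea} g(c)\,\frac{dc}{c}=\int_a^\infty \frac{g(c)-g(ec)}{c}\,dc .
\end{equation}
The integrand on the right is bounded, point by point, by the integrand of the desired estimate.

The second aim is to clarify the hypotheses. The estimate involves two constants, one for the tails of the increments of the loss and one for its stability. Only the first appears in \cite[Proposition 6.3]{ratti}, whose proof tacitly takes it to dominate the second. We keep the two apart, which recovers that result under this convention, and we show that the printed inequality can fail without it.

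The material is organized as follows:
\begin{itemize}
\item Section \ref{sec:setting} fixes the learning problem and the notation.
\item Section \ref{sec:review} reviews earlier proofs and identifies what is borrowed from them.
\item Section \ref{sec:main} contains the results and their complete proofs, which use no theorem on concentration or on empirical processes.
\item Section \ref{sec:examples} computes some rates and gives the example on the two constants.
\end{itemize}

\section{Learned reconstruction methods: targets and errors}
\label{sec:setting}

Consider the inverse problem $y=F(x)+\varepsilon$, where $x$ and $\varepsilon$ are random elements of Banach spaces $X$ and $Y$, and let $\rho$ be the law of $(x,y)$. Given operators $R_\theta\colon Y\to X$, $\theta\in\Theta$, the quality of a reconstruction is measured by a loss $\ell(x,y;\theta)$, such as $\frac12\|R_\theta(y)-x\|_X^2$. The form of the loss plays no role below: we only ask that each $\ell_\theta=\ell(\cdot,\cdot\,;\theta)$ be real-valued and $\rho$-integrable.

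Let $\{(x_j,y_j)\}_{j=1}^m$ be an i.i.d.\ sample from $\rho$. The \textit{expected loss} and the \textit{empirical risk} are
\[
L(\theta)=\E[\ell_\theta(x,y)],\qquad \hat L(\theta)=\frac1m\sum_{j=1}^m\ell_\theta(x_j,y_j).
\]
As in \cite{ratti}, we suppose that they have minimizers $\theta^\star$ and $\hat\theta$, the latter being measurable. The quantity to be estimated is $\E[L(\hat\theta)-L(\theta^\star)]$. For a $\rho$-integrable function $f$, set
\[
Z(f)=\E[f(x,y)]-\frac1m\sum_{j=1}^m f(x_j,y_j),\qquad Z_\theta=Z(\ell_\theta)=L(\theta)-\hat L(\theta).
\]
These variables have mean zero, and $Z(f)$ is linear in $f$.

\section{A brief literature review}
\label{sec:review}

\paragraph*{Dyadic chaining}
Entropy integrals go back to Dudley \cite{dudley}. The proof in \cite{ratti} adapts \cite[Theorem 5.22]{wainwright}. It first estimates the Orlicz norms of empirical averages and quotes a maximal inequality. It then builds a sequence of coverings with their projections, chooses a last level, decomposes each increment along two chains, treats the coarsest level separately, and compares the resulting sum with an integral. Related chaining bounds for empirical risk minimization, also truncated by a Lipschitz condition, are in \cite{balazs}. Dyadic chaining is likewise the route of \cite[Chapter 13]{blm} and of the recent formalization \cite{lean}.

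\paragraph*{Comparison of two coverings}
The shortest earlier proof known to us, and the closest to ours, is the one for sub-Gaussian processes in \cite[Theorem 8.23]{foucart}; see also \cite{pisier}. It compares the expected maximum over a covering with that over a coarser one. Our inequality \eqref{eq:two} is this classical step. The earlier proof then iterates it along a sequence of radii and bounds the sum by an integral; a truncated version must also match the last radius to the truncation level. Here these three operations are replaced by \eqref{eq:frullani}.

The substitution in \eqref{eq:frullani} is the one that evaluates Frullani's integral \cite{ostrowski}, and it is the continuous counterpart of a telescoping sum. We are not aware of an earlier use of it for entropy bounds.

\paragraph*{Other approaches}
Liu \cite{liu} obtains sharper bounds, in terms of a rate-distortion integral, by applying Dudley's inequality to a lifted process. The integral decompositions of Pathak and Zhivotovskiy \cite{pathak} concern the Gaussian width of convex sets. The former thus takes the entropy bound as an input, and the latter addresses a different class of processes.

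\section{Sample error estimates: main results}
\label{sec:main}

Section \ref{ssec:orlicz} contains the only probabilistic estimate we need. Section \ref{ssec:covering} reduces the sample error to a finite maximum, and Section \ref{ssec:averaging} averages the resulting bound.

\subsection{Maxima of $q$-Orlicz averages}
\label{ssec:orlicz}

Throughout, $q\in\{1,2\}$ and $\|W\|_{\psi_q}=\inf\{t>0:\E[\exp(|W|^q/t^q)]\le2\}$. The cases $q=1$ and $q=2$ correspond to sub-exponential and sub-Gaussian variables. The next bound comes from the standard exponential moment method, see \cite[Section 2.5]{blm}.

\begin{proposition}
\label{prop:max}
Let $\|f_i(x,y)\|_{\psi_q}\le\sigma$ for $i=1,\dots,n$. Then
\begin{equation}
\label{eq:max}
\E\Big[\max_{i\le n}Z(f_i)\Big]\le\frac{4\sigma}{\sqrt m}(\log n)^{1/q}.
\end{equation}
If $\log n\le m$, the left-hand side is also at most $3\sigma\sqrt{(\log n)/m}$.
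\end{proposition}

\begin{proof}
We may suppose $n\ge2$ and $\sigma=1$. We claim that $W=-f_i(x,y)$ satisfies
\begin{equation}
\label{eq:mgf}
\E\big[e^{t(W-\E[W])}\big]\le e^{2t^2}\qquad\text{for $0<t\le1$, and for all $t>0$ if $q=2$.}
\end{equation}
If $q=2$, the inequality $t|W|\le t^2/4+W^2$ gives $\E[e^{t|W|}]\le2e^{t^2/4}$. Hence, for both values of $q$, we have $\E[e^{|W|}]\le 2e^{1/4}<e$, and so $\E[|W|]\le1$. For $t\le1$, the exponential series gives
\[
\E[e^{tW}]\le1+t\E[W]+t^2\E[e^{|W|}-1]\le e^{t\E[W]+2t^2}.
\]
For $t\ge1$ and $q=2$, the left-hand side of \eqref{eq:mgf} is at most $2e^{t^2/4+t}\le e^{2t^2}$. This proves the claim.

By Jensen's inequality and the independence of the sample, for $t$ as in \eqref{eq:mgf},
\[
\E\Big[\max_{i\le n}Z(f_i)\Big]\le\frac1{mt}\log\sum_{i=1}^n\E\big[e^{mtZ(f_i)}\big]\le\frac{\log n}{mt}+2t .
\]
If $q=2$ or $\log n\le m$, take $t=\sqrt{(\log n)/m}$. To get \eqref{eq:max} for $q=1$, take $t=1/\sqrt m$ and use $2\le3\log n$.
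\end{proof}

\subsection{Sample error bounds at a fixed radius}
\label{ssec:covering}

The following hypotheses are Assumptions 3 and 4 of \cite{ratti}.

\begin{assumption}
\label{ass:compact}
$(\Theta,d)$ is a compact metric space. We set $D=\max\{1,\operatorname{diam}(\Theta)\}$.
\end{assumption}

\begin{assumption}
\label{ass:stab}
There are $\alpha\in(0,1]$, $r_0\in(0,\infty]$ and a function $\xi\ge0$ with $\E[\xi(x,y)]\le M_\ell$ such that, for $\rho$-almost every $(x,y)$,
\[
|\ell_\theta(x,y)-\ell_{\theta'}(x,y)|\le\xi(x,y)\,d(\theta,\theta')^\alpha\qquad\text{whenever } d(\theta,\theta')\le r_0 .
\]
\end{assumption}

An $r$-covering is a set $A\subset\Theta$ such that every $\theta\in\Theta$ is at distance at most $r$ from some $\theta'\in A$. The least size of an $r$-covering is denoted by $\cN(\Theta,r)$. For a minimal $A$, and $\theta'$ chosen in this way,
\begin{equation}
\label{eq:round}
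Z_\theta\le\max_{\beta\in A}Z_\beta+Z(\ell_\theta-\ell_{\theta'}).
\end{equation}
The expectation of the maximum is at most $G(\cN(\Theta,r))$, where
\[
G(n)=\sup_{\theta_1,\dots,\theta_n\in\Theta}\E\Big[\max_{i\le n}Z_{\theta_i}\Big]
\]
measures how much one can overfit by choosing among $n$ fixed parameters. The function $G$ is non-decreasing, and $G(1)=0$.

\begin{proposition}
\label{prop:covering}
Under Assumptions \ref{ass:compact} and \ref{ass:stab}, for $0<r\le r_0$,
\begin{equation}
\label{eq:covering}
\E[L(\hat\theta)-L(\theta^\star)]\le G(\cN(\Theta,r))+2M_\ell r^\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Since $\hat L(\hat\theta)\le\hat L(\theta^\star)$, we have $L(\hat\theta)-L(\theta^\star)\le Z_{\hat\theta}-Z_{\theta^\star}$. Almost surely, for all $\theta$ at once, the last term of \eqref{eq:round} satisfies
\begin{equation}
\label{eq:envelope}
Z(\ell_\theta-\ell_{\theta'})\le r^\alpha\Big(\E[\xi(x,y)]+\frac1m\sum_{j=1}^m\xi(x_j,y_j)\Big).
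\end{equation}
Apply \eqref{eq:round} and \eqref{eq:envelope} to $\hat\theta$, take expectations, and recall that $\E[Z_{\theta^\star}]=0$.
\end{proof}

If $\|\ell_\theta(x,y)\|_{\psi_q}\le K$ for every $\theta$, then $G(n)\le4K(\log n)^{1/q}/\sqrt m$ by \eqref{eq:max}. Thus \eqref{eq:covering} yields the covering estimate \cite[Proposition 6.2]{ratti}, with absolute constant $4$.

\subsection{Sample error bounds by averaging the radius}
\label{ssec:averaging}

The last hypothesis is the increment condition in Assumption 5 of \cite{ratti}. That assumption also asks for global stability, i.e., $r_0=\infty$, which the theorem allows but does not require.

\begin{assumption}
\label{ass:incr}
For all $\theta,\theta'\in\Theta$, $\ \|\ell_\theta(x,y)-\ell_{\theta'}(x,y)\|_{\psi_q}\le K_\ell\,d(\theta,\theta')^\alpha$.
\end{assumption}

\begin{thm}
\label{thm:main}
Under Assumptions \ref{ass:compact}, \ref{ass:stab} and \ref{ass:incr}, for $0\le r\le r_0$,
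\begin{equation}
\label{eq:main}
\E[L(\hat\theta)-L(\theta^\star)]\le\frac{11K_\ell}{\sqrt m}\int_{r^\alpha/4}^{D}\big(\log\cN(\Theta,c^{1/\alpha})\big)^{1/q}\,dc+M_\ell r^\alpha .
\end{equation}
\end{thm}

\begin{proof}
Let $N(c)=\cN(\Theta,c^{1/\alpha})$ and $g(c)=G(N(c))$. Both $g$ and $\log N$ are non-increasing and vanish for $c\ge D$. Apply \eqref{eq:round}, with radius $b^{1/\alpha}$, to any $n$ parameters. The $n$ differences $\ell_\theta-\ell_{\theta'}$ have $\psi_q$-norm at most $K_\ell b$, so Proposition \ref{prop:max} gives
\begin{equation}
\label{eq:two}
G(n)\le g(b)+\frac{4K_\ell\,b}{\sqrt m}(\log n)^{1/q}\qquad\text{for all } n\ge1,\ b>0 .
\end{equation}
In particular, $G$ is finite (take $b=D$).

Let $r>0$ and $a=r^\alpha/4$. For $c\in[a,ea]$ we have $c^{1/\alpha}\le r_0$, so by \eqref{eq:covering} the expected sample error is at most $g(c)+2M_\ell c$. Average this bound with respect to $dc/c$, which is a probability measure on $[a,ea]$. The second term contributes $2(e-1)M_\ell a\le M_\ell r^\alpha$. The first contributes
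\[
\int_a^\infty g(c)\frac{dc}{c}-\int_{ea}^\infty g(c)\frac{dc}{c}
=\int_a^\infty\frac{g(c)-g(ec)}{c}\,dc
\le\frac{4eK_\ell}{\sqrt m}\int_a^\infty(\log N(c))^{1/q}\,dc,
\]
by \eqref{eq:two} with $n=N(c)$ and $b=ec$. Since $4e<11$, this proves \eqref{eq:main}. The case $r=0$ follows by letting $r\to0$.
\end{proof}

In \cite[Proposition 6.3]{ratti}, the coefficients $11K_\ell$ and $M_\ell$ of \eqref{eq:main} read $C_1K_\ell$ and $C_2K_\ell$, with unspecified absolute constants. The last term is obtained there from the stability inequality, as it is here, so one has to understand that $M_\ell\le C K_\ell$ with $C$ absolute. For instance, if $\|\xi\|_{\psi_q}\le K_\ell$ one may take $C=1$. With this understanding, Theorem \ref{thm:main} gives that result for all $r$, $\alpha$ and $q$, with $C_1=11$ and $C_2=C$. For $r=0$ no relation between the two constants is needed. For $r>0$ it cannot simply be dropped, as Section \ref{ssec:counter} shows.

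The proof also shows that the exponent $1/q$ can be replaced by $1/2$. A similar effect is known for bracketing entropy under Bernstein's moment condition \cite{birge}.

\begin{cor}
\label{cor:half}
Let Assumptions \ref{ass:compact}, \ref{ass:stab} and \ref{ass:incr} hold with $r_0=\infty$. Then, for both values of $q$ and all $r\ge0$,
\begin{equation}
\label{eq:half}
\E[L(\hat\theta)-L(\theta^\star)]\le\frac{9\max\{K_\ell,M_\ell\}}{\sqrt m}\int_{r^\alpha/4}^{D}\sqrt{\log\cN(\Theta,c^{1/\alpha})}\,dc+M_\ell r^\alpha .
\end{equation}
\end{cor}

\begin{proof}
The last term of \eqref{eq:two} can be replaced by $3\max\{K_\ell,M_\ell\}\,b\sqrt{(\log n)/m}$. If $\log n\le m$, this follows from the second claim of Proposition \ref{prop:max}. Otherwise it follows from \eqref{eq:envelope}, which gives the bound $2M_\ell b$. The rest of the proof is unchanged, and $3e<9$.
\end{proof}

\section{Examples}
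\label{sec:examples}

Section \ref{ssec:rates} turns the estimates into rates, and Section \ref{ssec:counter} justifies the form of the truncation term.

\subsection{Rates for compact parameter sets}
\label{ssec:rates}

Let the hypotheses of Corollary \ref{cor:half} hold. If $\Theta$ is the Euclidean unit ball of $\R^p$, the volume bound $\cN(\Theta,r)\le(1+2/r)^p$ and \eqref{eq:half} with $r=0$ give the rate $\sqrt{p/m}$. The infinite-dimensional classes considered in \cite[Section 7.1]{ratti} have polynomial entropy and fall under the next statement, where $\lesssim$ hides constants independent of $m$ and $r$.

\begin{cor}
Suppose also that $\log\cN(\Theta,r)\lesssim r^{-1/s}$ for some $s>0$. Then, for $m\ge2$,
\[
\E[L(\hat\theta)-L(\theta^\star)]\lesssim
\begin{cases}
m^{-1/2} & \text{if } \alpha s>1/2,\\
m^{-1/2}\log m & \text{if } \alpha s=1/2,\\
m^{-\alpha s} & \text{if } \alpha s<1/2.
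\end{cases}
\]
\end{cor}

\begin{proof}
The integrand in \eqref{eq:half} is at most a constant times $c^{-1/(2\alpha s)}$. Take $r=0$ in the first case and $r=m^{-s}$ in the other two.
\end{proof}

For comparison, chaining gives in \cite[Corollary 7.2]{ratti} the rate $m^{-1/2}$ if $\alpha sq>1$, and $m^{-\alpha^2sq/2}$ otherwise. The rates above are at least as fast, except when $q=2$, $\alpha=1$ and $s=1/2$, where the computation in \cite{ratti} omits the logarithm arising from $\int dc/c$. In particular, sub-exponential losses reach the rate $m^{-1/2}$ as soon as $\alpha s>1/2$, rather than $\alpha s>1$.

\subsection{The role of the stability constant}
\label{ssec:counter}

\begin{proposition}
Let $\alpha=1$, $r_0=\infty$ and $q\in\{1,2\}$. There are no absolute constants $C_1,C_2$ for which Theorem \ref{thm:main} holds with $C_1K_\ell$ and $C_2K_\ell$ in place of the coefficients $11K_\ell$ and $M_\ell$.
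\end{proposition}

\begin{proof}
Fix $m$ and let $\tau=m^{-1/2}$. Take $X=\R$, $Y=\R^n$, $F=0$ and $x=0$. Let the coordinates $y^{(i)}$ of $y=\varepsilon$ be independent standard Gaussian variables, clipped to $[-2/\tau,2/\tau]$. On $\Theta=\{0,1,\dots,n\}$, put $d(0,i)=1$ and $d(i,k)=\tau$ for distinct $i,k\ge1$, so that $D=1$. Define
\[
R_0(y)=1,\qquad R_i(y)=2+\tau y^{(i)},\qquad \ell_\theta(x,y)=|R_\theta(y)-x|=R_\theta(y)\in[0,4].
\]
Assumption \ref{ass:stab} holds with $\xi=4/\tau$. The increments of the loss are $\pm(1+\tau y^{(i)})$ and $\tau(y^{(i)}-y^{(k)})$. Since clipping does not increase the $\psi_q$-norm, Assumption \ref{ass:incr} holds with $K_\ell$ independent of $m$ and $n$.

We have $L(0)=\hat L(0)=1$ and $L(i)=2$ for $i\ge1$. The $n$ events $\{\hat L(i)=0\}$ are independent, and each has a positive probability depending only on $m$. For $n$ large enough, with probability at least $1/2$ one of them occurs, and then $\hat\theta\ne0$. Hence $\E[L(\hat\theta)-L(\theta^\star)]\ge1/2$.

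On the other hand, $\cN(\Theta,c)\le2$ for $c\ge\tau$. With $r=4\tau$, the modified estimate would therefore give $1/2\le(C_1+4C_2)K_\ell/\sqrt m$, which is false for large $m$.
\end{proof}

\section{Conclusions and outlook}

Both sample error estimates of \cite{ratti} follow from one maximal inequality and from the rounding inequality \eqref{eq:round}. Rounding the trained parameter gives the covering bound. Rounding finitely many fixed parameters compares two radii, and a change of variable turns this comparison into the entropy integral.

The averaging step uses nothing about the loss beyond \eqref{eq:covering} and \eqref{eq:two}. It should therefore carry over to heavier tails or to dependent training samples, wherever a substitute for Proposition \ref{prop:max} is available.

\end{document}
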